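\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,mathtools,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\sH}{\mathsf H}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Gaussian Couplings for Partial Sums of\\ Nonlinear Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-based inference for stochastic approximation replaces the partial sums of the iterate errors by a Gaussian process. For nonlinear recursions with step sizes $\eta t^{-\alpha}$, $1/2<\alpha<1$, the known coupling errors grow polynomially. We prove two sharp results for martingale-difference noise whose conditional covariance is nonsingular at the root.

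First, assume local regularity and $p\ge4$ conditional moments, with $p>3/\alpha$. Then the \emph{unnormalized} partial sums can be coupled with those of the linearized Gaussian recursion so that their difference \emph{tends to zero}, almost surely on the event of convergence. The difference is $o(n^\beta)$ for any prescribed $\beta>\max\{1/2,3/p\}-\alpha$, and this exponent is optimal over the class. For sums of i.i.d.\ non-Gaussian variables, even an error $o(\log n)$ is impossible.

Second, assume global stability, further smoothness, and an exponential moment. After an explicit deterministic shift, there is a coupling with error $O(\log n)$ and exponential tails, uniformly in time. The normalized vector path at horizon $T$ is then within Prokhorov distance $O(T^{-1/2}\log T)$ of a Gaussian law. In the uniform metric, no choice of Gaussian law improves this order in general.
\end{abstract}

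\noindent\textbf{MSC2020 subject classifications.} Primary 60F15, 60F17; secondary 62L20.

\section{Introduction}

Stochastic approximation (SA) finds a root $x^\star$ of a function $g$ from a stream of noisy evaluations \cite{RM}. When the step sizes decrease slowly, the average of the iterates $x_t$ is asymptotically efficient \cite{Rup,PJ}. Many inference procedures use more than the final average. Batch means \cite{CLTZ}, random scaling \cite{LLSS}, and confidence sequences \cite{XJLZ} are built from the whole sequence
\[
 \sum_{t=1}^n(x_{t+1}-x^\star),\qquad n\ge1,
\]
and are calibrated by treating it as Gaussian.

Li, Liang, and Zhang \cite{LLZ} recently quantified this step for a Brownian target. For step sizes $\eta t^{-\alpha}$, they bound the Prokhorov distance between a scalar projection of the normalized path and its limit. The exponent of $1/T$ in their bound is always below $1/6$. One source of error, which they call \emph{algorithmic smoothing}, is present even for a linear recursion with Gaussian noise: a noise input takes about $t^\alpha$ steps to enter the partial sums. They leave open vector-valued paths and relative approximations of rare events.

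Smoothing suggests a different target, namely the linearized recursion driven by Gaussian noise. Bonnerjee, Karmakar, and Wu \cite{BKW} couple the partial sums to this target with error $O_\Pp(n^{1-\alpha})+o_\Pp(n^{1/p}\log n)$ under $p$ moments. The natural benchmark is the Koml\'os--Major--Tusn\'ady (KMT) theorem \cite{KMT}. For i.i.d.\ sums it gives error $O(\log n)$ under an exponential moment and $o(n^{1/p})$ under $p$ moments, and neither can be improved \cite{Bar,Bre}. This leads to the question we study:
\begin{center}
\emph{How closely can the partial sums of nonlinear SA be coupled\\ with those of a Gaussian recursion?}
\end{center}

\subsection{Our contributions}

Let $y_t$ be the linearized Gaussian recursion, and put $D_n=\sum_{t\le n}(x_{t+1}-x^\star-y_{t+1})$. Throughout, $1/2<\alpha<1$, and the noise is a martingale difference with nonsingular covariance at the root.

Our first result shows that the KMT benchmark does not limit SA. Assume local regularity and $p\ge4$ moments, with $p>3/\alpha$. For every $\beta>\beta_\star$ we construct a coupling in which, almost surely on $\{x_t\to x^\star\}$,
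\[
 D_n=o(n^\beta),\qquad
 \beta_\star=\max\Big\{\underbrace{\tfrac12-\alpha}_{\text{skewness}},\
 \underbrace{\tfrac3p-\alpha}_{\text{large inputs}}\Big\}<0 .
\]
Thus two sums of size $\sqrt n$ agree up to an error that tends to zero. Six moments suffice for every $\alpha$. Smoothing, which obstructs Brownian approximation, is what makes this possible. Two lower bounds show that both terms in $\beta_\star$ are necessary.

This result does not control when the two sums merge. Our second result is a finite-sample bound, proved under global stability, further smoothness, and an exponential moment. After subtracting an explicit deterministic bias, $D_n$ is $O(\log n)$ with exponential tails, simultaneously for all $n$. The vector-valued path is therefore within Prokhorov distance $O(T^{-1/2}\log T)$ of a Gaussian law. That law depends only on the step sizes, two derivatives of $g$ at the root, and the noise covariance there. A third lower bound shows that this order is optimal in the uniform metric among \emph{all} Gaussian targets. Under the same assumptions we obtain relative tail approximations for convex Lipschitz path functionals in the Cram\'er range $o(T^{1/6})$.

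\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\ell_t=\log(et)$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, are deterministic. They may depend on the model, its dimension, and fixed exponents. In almost-sure statements, the constant in $O(\cdot)$ may be random. A variable $\Lambda$ \emph{has an exponential moment} if $\E e^{c|\Lambda|}<\infty$ for some $c>0$. Couplings are constructed on extensions of the probability space.

\subsection{Organization}

Section~\ref{sec:prelim} gives the model and assumptions, and Section~\ref{sec:main} states the results. The upper bounds are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:related} reviews related work. The appendices prove the auxiliary lemmas and the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{The recursion and its Gaussian counterpart}

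Let $\xi_1,\xi_2,\dots$ be observations in a Polish space, and let $\cF_t=\sigma(\xi_1,\dots,\xi_t)$. From a deterministic $x_1\in\R^d$, SA computes
\[
 x_{t+1}=x_t-\eta_t\{g(x_t)-\eps_t\},
\]
where $g$ is measurable and $\eps_t$ is $\cF_t$-measurable. Let $G$ be the Jacobian of $g$ at $x^\star$, and put
\[
 \Delta_t=x_t-x^\star,\qquad r_t=g(x_t)-G\Delta_t,\qquad B_t=I-\eta_tG .
\]
Then $\Delta_{t+1}=B_t\Delta_t+\eta_t(\eps_t-r_t)$. Given i.i.d.\ standard Gaussian vectors $Z_t$ and the limiting noise covariance $S$, define
\begin{equation}\label{eq:y}
 y_1=0,\qquad y_{t+1}=B_ty_t+\eta_tS^{1/2}Z_t,\qquad
 D_n=\sum_{t=1}^n(\Delta_{t+1}-y_{t+1}).
\end{equation}

\subsection{Path-space metric}

Let $\Phi_T\in C([0,1],\R^d)$ interpolate linearly the values $\Phi_T(n/T)=T^{-1/2}\sum_{t\le n}\Delta_{t+1}$. The usual Brownian target is $Z_\star=G^{-1}S^{1/2}W$, with $W$ a standard Brownian motion. We use the Prokhorov distance for the uniform norm. By Strassen's theorem, $d_{\mathrm P}(X,Y)$ is the infimum of those $\varepsilon$ for which some coupling has $\Pp(\|X-Y\|_\infty>\varepsilon)\le\varepsilon$. It dominates the $J_1$ version used in \cite{LLZ}.

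\subsection{Model assumptions}

\begin{assumption}[Step sizes]\label{a:step}
$\eta_t=\eta t^{-\alpha}$ with $\eta>0$ and $1/2<\alpha<1$.
\end{assumption}

\begin{assumption}[Stable root]\label{a:root}
All eigenvalues of $G$ have positive real part, and $g(x^\star+x)=Gx+O(|x|^2)$ as $x\to0$.
\end{assumption}

\begin{assumption}[Noise near the root]\label{a:noise}
Write $S_t=\E[\eps_t\eps_t^\top\mid\cF_{t-1}]$. There are a positive definite matrix $S$ and constants $p\ge4$, $\rho_0>0$, and $C_0$ such that, on $\{|\Delta_t|\le\rho_0\}$,
\[
 \E[\eps_t\mid\cF_{t-1}]=0,\qquad \E[|\eps_t|^p\mid\cF_{t-1}]\le C_0,\qquad \|S_t-S\|\le C_0|\Delta_t| .
\]
\end{assumption}

These conditions are local, so they allow nonconvex objectives and several roots. For i.i.d.\ data, the bound on $S_t-S$ holds when the noise is Lipschitz in mean square near $x^\star$. The finite-sample theorem needs more.

\begin{assumption}[Conditions for finite-sample bounds]\label{a:global}
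\leavevmode
\begin{enumerate}
\item[(i)] For a positive definite $P$ and all $x$, we have $x^\top Pg(x^\star+x)\ge|x|^2$ and $|g(x^\star+x)|\le C_0|x|$.
\item[(ii)] Almost surely, $\E[\eps_t\mid\cF_{t-1}]=0$ and $\E[e^{|\eps_t|/C_0}\mid\cF_{t-1}]\le2$.
\item[(iii)] There are linear maps $\sH$ and $S'$ and a homogeneous cubic polynomial $g_3$ such that
\[
 g(x^\star+x)=Gx+\sH(xx^\top)+g_3(x)+O(|x|^4),\qquad \|S_t-S-S'(\Delta_t)\|\le C_0|\Delta_t|^2 .
\]
\end{enumerate}
\end{assumption}

Here $\sH=\frac12\nabla^2g(x^\star)$ acts on symmetric matrices. An example is stochastic gradient descent for ridge-penalized logistic regression with bounded i.i.d.\ covariates and nonsingular $S$. Under Assumption~\ref{a:global}, define
\[
 Q_t=\operatorname{Cov}(y_t),\qquad b_1=0,\qquad b_{t+1}=B_tb_t-\eta_t\sH(Q_t).
\]
Let $\Gamma_T$ be the Gaussian path that interpolates $\Gamma_T(n/T)=T^{-1/2}\sum_{t\le n}(y_{t+1}+b_{t+1})$.

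\section{Main Results}\label{sec:main}

\subsection{Upper Bounds}

\begin{theorem}[Vanishing almost-sure error]\label{thm:as}
Suppose Assumptions~\ref{a:step}--\ref{a:noise} hold and $p>3/\alpha$. For every
\[
 \beta>\beta_\star\coloneqq\max\{1/2,3/p\}-\alpha
\]
there are i.i.d.\ standard Gaussian vectors $(Z_t)$ such that $D_n=o(n^\beta)$ almost surely on $\{x_t\to x^\star\}$. In particular, one can arrange that $D_n\to0$ on this event.
\end{theorem}

\begin{theorem}[Logarithmic error with exponential tails]\label{thm:fs}
Suppose Assumptions~\ref{a:step}--\ref{a:global} hold. There are i.i.d.\ standard Gaussian vectors $(Z_t)$ and a constant $C$ such that, for all $x\ge0$,
\[
 \Pp\Big(\Big|D_n-\sum_{t=1}^nb_{t+1}\Big|>C(\ell_n+x)\ \text{ for some }n\ge1\Big)\le e^{-x}.
\]
Consequently $d_{\mathrm P}(\Phi_T,\Gamma_T)\lesssim T^{-1/2}\log T$ for $T\ge2$.
\end{theorem}

\noindent\textit{\textbf{Why the error can vanish.}}
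Split time near $n$ into blocks of length $m$. Suppose each block can be coupled so that the noise sums differ by about one. A drift of size $1/m$ cancels this difference during the next block, and the squares of the drift add up to $1/m$. Over $n/m$ blocks they add up to $n/m^2$. So for $m\gg\sqrt n$ the drift changes the Gaussian law only in an absolutely continuous way, and such a change can be undone by a second coupling. Meanwhile the difference lasts for $m$ steps, and smoothing lets only a fraction $m\eta_n$ of it reach the partial sums. This fraction tends to zero for $m$ slightly above $\sqrt n$, because $\alpha>1/2$.

\medskip
\noindent\textit{\textbf{The role of the bias.}}
The two theorems use different couplings, and both may look into the future. The bias $\sum_{t\le n}b_{t+1}$ is in general of order $n^{1-\alpha}$. It is absent from Theorem~\ref{thm:as} because it comes from a square-summable drift. That theorem gives no control of moments of $D_n$. Theorem~\ref{thm:fs} does, and must therefore include the bias. It also shows that, under its assumptions,
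\[
 d_{\mathrm P}(\Phi_T,Z_\star)=d_{\mathrm P}(\Gamma_T,Z_\star)+O(T^{-1/2}\log T).
\]
The slow convergence to Brownian motion is thus a difference between two Gaussian laws.

\medskip
\noindent\textit{\textbf{Comparison with earlier bounds.}}
The table lists errors on the scale of the unnormalized sums. The assumptions differ between rows; for example, \cite{LLZ} allows any $p>2$ and a singular $S$.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Target & Mode & Error\\
\midrule
\cite[Theorem 3.1]{XJLZ} & Gaussian random walk & almost sure & at best $n^{1/3}$\\
\cite[Theorem 3.1]{LLZ} & Brownian motion, scalar & $\sqrt n\times$Prokhorov & at best $n^{1/3}$\\
\cite[Theorem 3.1]{BKW} & $\sum y_t$ & in probability & $n^{1-\alpha}+n^{1/p}\log n$\\
\midrule
Theorem~\ref{thm:as} & $\sum y_t$ & almost sure & $n^\beta$, any $\beta>\beta_\star$\\
Theorem~\ref{thm:fs} & $\sum(y_t+b_t)$ & exponential tails & $\log n$\\
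\bottomrule
\end{tabular}
\end{center}

\noindent\textit{\textbf{Rare events.}}
The exponential tails give relative accuracy for small probabilities.

\begin{corollary}[Moderate deviations of path functionals]\label{cor:md}
Suppose Assumptions~\ref{a:step}--\ref{a:global} hold. Let $F$ be convex and Lipschitz on $C([0,1],\R^d)$. Let $z_0$ be such that both $\{F(Z_\star)<z_0\}$ and $\{F(Z_\star)>z_0\}$ have positive probability. For large $T$, uniformly in $z_0\le z\le T^{1/6}$,
\[
 \frac{\Pp(F(\Phi_T)>z)}{\Pp(F(\Gamma_T)>z)}=1+O\Big(\frac{(1+|z|)(z^2+\log T)}{\sqrt T}\Big).
\]
\end{corollary}

Examples of such functionals are the maximum norm, CUSUM statistics, and the maximal excess of a projection over a continuous boundary.

\subsection{Lower Bounds}

All three lower bounds use the scalar model $g(x)=x$, $x_1=x^\star=0$, with step sizes as in Assumption~\ref{a:step} and centered i.i.d.\ noise of variance one. Its iterates converge almost surely. Complete proofs are in Appendix~\ref{app:lower}.

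\subsubsection{Error due to skewness}

\begin{theorem}\label{thm:skew}
Let the noise be bounded with $\E\eps_1^3\ne0$. In every coupling, $\limsup_nn^{\alpha-1/2}|D_n|>0$ almost surely.
\end{theorem}

\begin{proof}[Proof idea]
A smoothly weighted noise sum over $h$ steps can be recovered from the partial sums, and an error $|D_n|\ll h\eta_n$ changes it by $o(1)$. Skewness shifts its quantiles by order one. When $h\ll\sqrt n$, the $n/h$ disjoint windows are enough to detect this shift.
\end{proof}

\subsubsection{Error due to large inputs}

\begin{theorem}\label{thm:jump}
For every $p\ge4$ there is a symmetric noise law with $\E|\eps_1|^p<\infty$ such that, in every coupling and for every $\beta<3/p-\alpha$, we have $\limsup_nn^{-\beta}|D_n|=\infty$ almost surely.
\end{theorem}

\begin{proof}[Proof idea]
An input of size $u\approx n^{1/p}$ changes the slope of the partial sums by $\eta_nu$. Gaussian noise needs about $u^2$ steps to do the same, and in that time the paths separate by $\eta_nu^3$.
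\end{proof}

Together these theorems show that $\beta_\star$ cannot be lowered. They also show that a vanishing error is in general impossible when $4\le p<3/\alpha$.

\subsubsection{Error at a finite horizon}

\begin{theorem}\label{thm:lowfs}
Let the noise be bounded with $\E\eps_1^3\neq0$. There is $c>0$ such that, for all large $T$, every Gaussian random element $\Gamma$ of $C([0,1],\R)$ satisfies $d_{\mathrm P}(\Phi_T,\Gamma)\ge cT^{-1/2}\log T$. The mean and covariance of $\Gamma$ are arbitrary.
\end{theorem}

\begin{proof}[Proof idea]
A smaller distance would force the cumulant generating function of the partial sum at time $\sqrt T$ to be nearly quadratic. Its third difference shows that it is not.
\end{proof}

\section{Proofs of the Upper Bounds}\label{sec:proofs}

Both proofs replace the noise inputs by Gaussian vectors one at a time, starting from the last. We take $x^\star=0$. We use Freedman's inequality \cite{Fre} and its standard Bernstein form for increments with bounded conditional exponential moments.

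\subsection{Recursion and coupling tools}

Set $\eta_0=\eta_1$, $\kappa_t=\eta_t^{-1}-\eta_{t-1}^{-1}$, and $\tilde B_t=(\eta_{t-1}/\eta_t)B_t$. For $t\ge2$, the sequence $\kappa_t\asymp t^{\alpha-1}$ is decreasing.

\begin{lemma}[Linear recursions]\label{lem:lin}
For some $c>0$, the weights $w_{k,n}=\exp(-c\sum_{k<i\le n}\eta_i)$ satisfy
\begin{equation}\label{eq:w}
 \eta_k\|B_n\cdots B_{k+1}\|\lesssim\eta_nw_{k,n},\qquad \eta_kw_{k,n}\lesssim\eta_n,\qquad\sum_{k\le n}\eta_kw_{k,n}\lesssim1 .
\end{equation}
Let $z_{t+1}=B_tz_t+\eta_tu_t$, $U_n=\sum_{t\le n}u_t$, and $v_n=U_n-z_{n+1}/\eta_n$. Then
\begin{equation}\label{eq:filter}
 (G-\kappa_tI)z_t=v_t-v_{t-1},\qquad v_n=\tilde B_n\cdots\tilde B_1v_0+\sum_{k<n}\Omega_{n,k}U_k,
\end{equation}
with deterministic matrices satisfying $\|\Omega_{n,k}\|\lesssim\eta_kw_{k,n}$ and $\|\Omega_{n,k}-\Omega_{n,k-1}\|\lesssim\eta_k^2$.
\end{lemma}

\begin{proof}
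The bounds \eqref{eq:w} are the standard product and step-size estimates in \cite[Lemmas 4.7 and 4.8]{LLZ}. Substitution gives the first identity in \eqref{eq:filter}, and also $v_n=\tilde B_nv_{n-1}+(I-\tilde B_n)U_{n-1}$. Hence $\Omega_{n,k}=\tilde B_n\cdots\tilde B_{k+2}(I-\tilde B_{k+1})$. The bounds on $\Omega$ follow from $\|I-\tilde B_k\|\lesssim\eta_k$ and $\|\tilde B_{k+1}-\tilde B_k\|\lesssim\eta_k^2$.
\end{proof}

In particular, $\|Q_t\|+|b_t|\lesssim\eta_t$. The next lemma makes the starting point of a Brownian motion Gaussian while moving the path at time $s$ by only about $1/s$.

\begin{lemma}[Replacement of one increment]\label{lem:one}
Let $X$ be a centered random vector, and let $A\succeq aI$ be an integrable random symmetric matrix, where $a\ge0$. Put $N=A-\E A$, and suppose that, for some $\tau\ge1$,
\[
 \E\big[(1+|X|+\|N\|)^3e^{(|X|+\|N\|)/\tau}\big]\le b .
\]
Let $U(s)=X+A^{1/2}\zeta+W(s)$, where the pair $(X,A)$, the standard Gaussian vector $\zeta$, and the standard Brownian motion $W$ are independent. There is a process $\delta$, with $\delta(s)$ a measurable function of $(U(u))_{u\ge s}$, such that $U+\delta$ is a Brownian motion started from $\mathcal N(0,\E[XX^\top+A])$. Moreover, put $\omega_u=(u+a)^{-1/2}+|U(u)|/(u+a)$. If $\omega_u\le c/\tau$ for all $u>s$, then
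\[
 |\delta(s)|\le C\int_s^\infty\frac{\omega_u^2}{u+a}\,du .
\]
The constants $c,C$ depend only on $b$ and $d$.
\end{lemma}

The proof is in Appendix~\ref{app:one}. It gives $\delta$ by an explicit formula in the law of $(X,A)$, so the lemma can be applied conditionally.

\subsection{The almost-sure coupling}

We prove Theorem~\ref{thm:as}. Replacing $p$ by $\min\{p,6\}$ does not change $\beta_\star$, so let $p\le6$. Choose $\mu\in(\max\{1/2,3/p\},\alpha)$ and then $\theta\in(0,1/24)$ so that, with $\gamma=\mu(1/3-2\theta)$,
\begin{equation}\label{eq:par}
 \gamma p>1,\qquad\mu(2-18\theta)>1,\qquad\mu(1+6\theta)-\alpha<\beta .
\end{equation}
Then $\gamma<\mu/2<2\gamma$ and $3\gamma>1/2$. Fix a large $n_0$, and put $m_i=\lceil n_i^\mu\rceil$ and $n_{i+1}=n_i+m_i$. Block $i$ is the set of integers in $(n_i,n_{i+1}]$. Note that $\sum_im_i^{-s}<\infty$ whenever $\mu(1+s)>1$. Let $\mathcal C=\{x_t\to0\}$, and assume $\Pp(\mathcal C)>0$.

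\subsubsection*{Step 1: Reduction to identity covariance}

For $t>n_0$ and $|\Delta_t|\le\rho_0$, let $\bar\eps_t$ be $\eps_t\one\{|\eps_t|\le t^\gamma\}$ minus its conditional mean. Its conditional covariance is $\bar S_t=S+O(|\Delta_t|+t^{-2\gamma})$. After shrinking $\rho_0$ we have $\bar S_t\succeq S/2$, and we set $X_t=\bar S_t^{-1/2}\bar\eps_t$. In all other cases, set $\bar\eps_t=0$ and let $X_t$ be a vector of independent random signs. Then $X_t$ is a martingale difference with conditional covariance $I$, bounded conditional $p$th moment, and $|X_t|\lesssim t^\gamma$.

Since $\gamma p>1$, the Borel--Cantelli lemma gives $\eps_t=\bar\eps_t+O(t^{-3\gamma})$ almost surely on $\mathcal C$. Let $\bar z_{t+1}=B_t\bar z_t+\eta_t\bar\eps_t$ with $\bar z_1=0$. By \eqref{eq:w}, $\bar z_{t+1}$ is a sum of martingale differences bounded by $C\eta_tt^\gamma\lesssim\eta_t^{1/2}$, with total conditional variance at most $C\eta_t$. Freedman's inequality gives $\bar z_t=O(\eta_t^{1/2}\ell_t)$ almost surely.

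On $\mathcal C$, the difference $\Delta_t-\bar z_t$ solves the same recursion with input $O(t^{-1/2})+o(|\Delta_t|)$. By \eqref{eq:w}, the quantity $K_n=\max_{t\le n}|\Delta_t|/(\eta_t^{1/2}\ell_t)$ therefore satisfies $K_n\le O(1)+K_n/2$. Hence $\Delta_t=O(\eta_t^{1/2}\ell_t)$ on $\mathcal C$.

It follows that, almost surely on $\mathcal C$,
\begin{equation}\label{eq:input}
 \max_{n_i<k\le n_{i+1}}\Big|\sum_{t=n_i+1}^k(\eps_t-r_t-S^{1/2}X_t)\Big|=O(m_i^{6\theta}).
\end{equation}
Indeed, $r_t$ contributes $O(m_i\eta_{n_i}\ell_{n_i}^2)=o(1)$, and $\eps_t-\bar\eps_t$ contributes $O(m_in_i^{-3\gamma})=O(m_i^{6\theta})$. The remaining term equals $(\bar S_t^{1/2}-S^{1/2})X_t\one\{|\Delta_t|\le t^{-\mu/2}\}$ for large $t$. These martingale differences are bounded, and their total conditional variance on a block is bounded. They contribute $O(\log m_i)$.

\subsubsection*{Step 2: Coupling within a block}

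Large inputs prevent the noise sums from being uniformly close to Gaussian sums. We need only two weaker properties: closeness of the twice-summed noise, and closeness of the sums at the end of the block.

\begin{lemma}[Block coupling]\label{lem:block}
Let $(X_t,\cG_t)_{t\le m}$ be martingale differences with conditional covariance $I$, conditional $p$th moments bounded by a fixed constant, and $|X_t|\le m^{1/3-\theta}$. For large $m$, one can use independent extra randomness to construct i.i.d.\ standard Gaussian vectors $Z_1,\dots,Z_m$, independent of $\cG_0$, and an event $\mathcal E$ of probability at least $1-m^{-2}$, such that $E_k=\sum_{t\le k}(X_t-Z_t)$ satisfies
\[
 \max_{k\le m}\Big|\sum_{j\le k}E_j\Big|\le m^{1+\theta}\ \text{ on }\mathcal E,\qquad
 \E\big[|E_m|^3\one_{\mathcal E}\big]\lesssim m^{6\theta}\big(1+m^{(5-p)/3}\big).
\]
\end{lemma}

\begin{proof}
The event $\mathcal E$ is the intersection of the events described below as having high probability.

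\emph{Truncation near the end.} Put $L=\lfloor m^{2/3}\rfloor$ and $m'=m-\lceil m^{4\theta}\rceil$. For $t\le m'$, put $L_t=\min\{L,m-t\}$ and $\tau_t=m^{-\theta}L_t^{1/2}\ge m^\theta$. Define $\bar X_t$ as follows. For $t\le m-L$, it equals $X_t$. For $m-L<t\le m'$, truncate $X_t$ at $\tau_t$, then center and whiten it conditionally. For $t>m'$, let it be an independent standard Gaussian vector. For $t\le m'$ we have $|\bar X_t|\lesssim\tau_t$, and the conditional third moments are bounded.

For $m-L<t\le m'$ and $j=2,3$, the conditional $j$th moment of $X_t-\bar X_t$ is at most $C\tau_t^{j-p}$. The Burkholder--Rosenthal inequality gives
\[
 \E\Big|\sum_{t\le m}(X_t-\bar X_t)\Big|^3\lesssim\Big(m^{4\theta}+\sum_{s\le L}\frac{m^{2\theta}}s\Big)^{3/2}+m^{3\theta}\sum_{s\le L}s^{(3-p)/2}\lesssim m^{6\theta}\big(1+m^{(5-p)/3}\big).
\]
The partial sums of $X_t-\bar X_t$ vanish up to time $m-L$. With high probability they are at most $CL^{1/2}\log m$ afterwards, so their own partial sums are at most $Cm\log m$. It remains to couple $\bar X$.

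\emph{One replacement.} For $t=m',\dots,0$ we construct a sequence $(\bar X_1,\dots,\bar X_t,Z^t_{t+1},\dots,Z^t_m)$ whose last $m-t$ entries are i.i.d.\ standard Gaussian and independent of $\cG_t$. For $t=m'$ this is $\bar X$. For $t=0$ it will be $Z$.

To pass from $t$ to $t-1$, condition on $\cG_{t-1}$ and write $l=L_t$. Define
\[
 q_j=\frac{4l+2-6j}{l(l-1)}\quad(1\le j\le l),\qquad q_j=0\quad(j>l),\qquad \lambda=\frac{l(l-1)}{4l+2}\in\Big[\frac l{10},\frac l4\Big].
\]
Then $\sum q_j=1$, $\sum jq_j=0$, and $\sum q_j^2=1/\lambda$. Spread $\bar X_t$ over the following entries by setting $\tilde Z_j=Z^t_{t+j}+q_j\bar X_t$. Put
\[
 U(\lambda)=\lambda\sum_jq_j\tilde Z_j,\qquad U(s)=\sum_{j\le s}\tilde Z_j\quad(s=l,\dots,m-t).
\]
Comparing covariances shows that these are the values of $\bar X_t+W(\cdot)$ at the indicated times, for a Brownian motion $W$ independent of $\bar X_t$. Complete them to a path on $[\lambda,\infty)$ using extra randomness. The component of $(\tilde Z_j)_{j\le l}$ orthogonal to $(q_j)$ and to the constants is independent of this path.

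Apply Lemma~\ref{lem:one} with $A=0$. Define $\tilde Z'_j$ by adding to $\tilde Z_j$ the vector
\[
 \delta(\lambda)q_j+\{\delta(l)-\delta(\lambda)\}\frac{1-\lambda q_j}{l-\lambda}\quad(j\le l),\qquad\delta(j)-\delta(j-1)\quad(j>l).
\]
This replaces $U$ by $U+\delta$ at the indicated times and preserves the orthogonal component. Hence $(\tilde Z_j')$ has the law that $(\tilde Z_j)$ would have if $\bar X_t$ were standard Gaussian. Sample that Gaussian from its conditional law, and undo the spreading:
\[
 Z_t^{t-1}=\frac{U(\lambda)+\delta(\lambda)}{1+\lambda}+\Big(\frac\lambda{1+\lambda}\Big)^{1/2}\zeta_t,\qquad Z^{t-1}_{t+j}=\tilde Z_j'-q_jZ_t^{t-1}.
\]
Here the $\zeta_t$ are fresh independent standard Gaussian vectors. The new sequence has the required law.

\emph{The total error.} With high probability, $|U(u)|\lesssim\{u\log(mu)\}^{1/2}$ for all $u\ge\lambda$ at every step. Then $\tau_t\omega_u\lesssim m^{-\theta}(\log m)^{1/2}$, and Lemma~\ref{lem:one} gives $|\delta(s)|\lesssim(\log m)/s$ for $\lambda\le s\le m$. Let $\bar q_{t,s}=\sum_{j>s}q_j$ for the weights used at step $t$. That step changes the partial sum at time $k\ge t$ by $(Z_t^{t-1}-\bar X_t)\bar q_{t,k-t}$, plus a term bounded by $C(\log m)/(k-t+1)$. Therefore
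\begin{equation}\label{eq:tele}
 \Big|\sum_{t\le k}(\bar X_t-Z_t)-\sum_{t\le k\wedge m'}(\bar X_t-Z_t^{t-1})\bar q_{t,k-t}\Big|\lesssim\log^2m .
\end{equation}
For $k=m$ the second sum is zero, because $L_t\le m-t$. This proves the bound on $E_m$.

Now sum \eqref{eq:tele} over times up to $k$. The coefficient of $\bar X_t-Z_t^{t-1}$ becomes $\sum_{s=0}^{k-t}\bar q_{t,s}$. It is at most $CL_t$ in absolute value, and it vanishes for $k-t\ge L_t$ because $\sum jq_j=0$. So at most $L$ terms occur. With high probability, the martingale differences $\bar X_t$ and the variables $\zeta_t$ contribute at most $CL^{3/2}\log m$. The first term in $Z_t^{t-1}$ has law $\mathcal N(0,(1+\lambda)^{-1}I)$. With high probability it is at most $CL_t^{-1/2}\log m$ for every $t$, so it also contributes at most $CL^{3/2}\log m$. The total is at most $Cm\log^2m$.
\end{proof}

Apply the lemma to each block, with independent extra randomness for different blocks. Take independent Gaussian vectors $Z_t$ for $t\le n_0$. Let $\mathcal H_i$ contain all variables used up to time $n_i$. Given $\mathcal H_i$, the $Z_t$ in block $i$ are i.i.d.\ standard Gaussian. Almost surely, the event $\mathcal E$ occurs in all but finitely many blocks. Write $E^{(i)}$ for the endpoint error $E_{m_i}$ of block $i$. Since $\mu\{(p+1)/3-6\theta\}>1$, the lemma and \eqref{eq:par} give
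\begin{equation}\label{eq:sum}
 \sum_i\frac{m_i^{18\theta}+|E^{(i)}|^3}{m_i}<\infty\quad\text{almost surely}.
\end{equation}

\subsubsection*{Step 3: Cancelling the block errors}

For a solution of $z_{t+1}=B_tz_t+\eta_tu_t$, put $\sigma_n=\sum_{t\le n}z_{t+1}$, and call $(z_{n+1},\sigma_n)$ the state at time $n$. Let $n$ be large and $2\le h\le1/\eta_n$. Any state $(z,\sigma)$ at time $n$ can be brought to zero at time $n+h$ with
\begin{equation}\label{eq:steer}
 \sum_{t=n+1}^{n+h}|u_t|^2\lesssim\frac{(|\sigma|+h|z|)^2}{\eta_n^2h^3},\qquad\max_{n\le t\le n+h}|\sigma_t|\lesssim|\sigma|+h|z| .
\end{equation}
To see this, prescribe $\sigma_{n+j}=h^{-2}(h-j)(h-1-j)(a_0+a_1j)$ for $-1\le j\le h$. Choose $a_0,a_1$ so that $\sigma_n=\sigma$ and $\sigma_n-\sigma_{n-1}=z$. Then $|a_0|+h|a_1|\lesssim|\sigma|+h|z|$. The input that realizes this path is
\begin{equation}\label{eq:invert}
 u_t=\eta_t^{-1}(\sigma_t-2\sigma_{t-1}+\sigma_{t-2})+G(\sigma_{t-1}-\sigma_{t-2}),
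\end{equation}
and \eqref{eq:steer} follows.

Define $\tilde y$ by \eqref{eq:y} with $Z_t$ replaced by $Z_t+f_t$, where $f_t$ is a control. The difference $z_t=\Delta_t-\tilde y_t$ has input $e_t-S^{1/2}f_t$, where $e_t=\eps_t-r_t-S^{1/2}Z_t$. Let $(z^{(i)},\sigma^{(i)})$ be the state at time $n_{i+1}$ produced by the inputs $e_t$ of block $i$ alone, starting from zero.

To bound it, abbreviate $m=m_i$ and $\bar\eta=\eta_{n_i}$. Let $U_k$ be the partial sums of $e_t$ within the block, and let $J=\max_k|\sum_{j\le k}U_j|$. Summation by parts in \eqref{eq:filter}, together with $m\bar\eta\le1$, gives $|v_k|\lesssim\bar\eta J$. Since $z_{k+1}=\eta_k(U_k-v_k)$, another summation by parts bounds the partial sums of this response by $C\bar\eta J$. By \eqref{eq:input} and Lemma~\ref{lem:block}, almost surely on $\mathcal C$,
\[
 J=O(m^{1+6\theta}),\qquad\nu_i\coloneqq1+|z^{(i)}|/\bar\eta=O(|E^{(i)}|+m^{6\theta}).
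\]
Also $\nu_i\lesssim1+J$.

During block $i+1$, choose $-S^{1/2}f_t$ as the sum of two inputs from \eqref{eq:steer}. The first removes $(0,\sigma^{(i)})$ in $m$ steps. The second removes $(z^{(i)},0)$ in $\max\{2,\lfloor m/\nu_i\rfloor\}$ steps, so large endpoint errors are removed quickly. In block $0$, remove the state at time $n_0$; before that, set $f_t=0$. By linearity, the full state at time $n_{i+1}$ is exactly $(z^{(i)},\sigma^{(i)})$, so errors do not accumulate.

By \eqref{eq:steer}, the sum of $|f_t|^2$ over block $i+1$ is at most $C(J^2/m^3+\nu_i^3/m)$. Using \eqref{eq:sum} and \eqref{eq:par}, we obtain, almost surely on $\mathcal C$,
\begin{equation}\label{eq:controlled}
 \sum_t|f_t|^2<\infty,\qquad\sum_{t\le n}(\Delta_{t+1}-\tilde y_{t+1})=O\big(n^{\mu(1+6\theta)-\alpha}\big)=o(n^\beta).
\end{equation}

\subsubsection*{Step 4: Removing the control}

The control in block $i$ is $\mathcal H_i$-measurable. For $K\ge1$, let $f^K$ be the control switched off from the first block in which the cumulative sum of $|f_t|^2$ would exceed $K$. Along the blocks, $\exp(-\sum\langle f^K_t,Z_t\rangle-\frac12\sum|f^K_t|^2)$ is an $L^2$-bounded martingale with a positive limit. Under the corresponding change of measure, $Z+f^K$ is i.i.d.\ standard Gaussian. On $\mathcal C$ we have $f=f^K$ for some $K$. Hence the law of $Z+f$ given $\mathcal C$ is absolutely continuous with respect to the law of $Z$.

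Next we show that the Markov chain $s_n=(y_{n+1},\sum_{t\le n}y_{t+1})$ has a trivial tail $\sigma$-field. Start it from two states at time $k$, with the same noise. By \eqref{eq:w}, the difference $(z,\sigma)$ at time $n$ satisfies $|z|^2/\eta_n\to0$, and $\sigma$ stays bounded. By \eqref{eq:steer} with $h=\lfloor1/\eta_n\rfloor$, a deterministic shift of the Gaussian inputs makes the two chains coincide from time $n+h$ on. The squared norm of this shift is at most $C(\eta_n|\sigma|^2+|z|^2/\eta_n)$, so its effect in total variation tends to zero. Thus the probability of a tail event does not depend on the state at time $k$. By L\'evy's zero--one law, it is zero or one.

Let $\tilde s_n$ be the corresponding states of $\tilde y$. By absolute continuity, the law of $\tilde s$ given $\mathcal C$ agrees with the law of $s$ on tail events. We now use Goldstein's theorem \cite{Gol} (see also \cite[Chapter 4]{Tho}): two random sequences in a Polish space whose laws agree on the tail $\sigma$-field can be coupled so that they coincide from some finite time on.

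On $\mathcal C$, sample a new copy $s'$ of $s$ from its conditional law given $\tilde s$ in this coupling. On the complement, sample $s'$ independently. Then $s'$ has the law of $s$. Since $S$ is invertible, $s'$ determines i.i.d.\ standard Gaussian inputs through \eqref{eq:y}. On $\mathcal C$ we have $s_n'=\tilde s_n$ for all large $n$, so \eqref{eq:controlled} proves Theorem~\ref{thm:as}. \qed

\subsection{The finite-sample coupling}

We prove Theorem~\ref{thm:fs}. The last step above gives no tail bound, so we now treat the nonlinearity directly. We first turn it into a fluctuation of the noise covariance, and then absorb that fluctuation in the replacement procedure.

\subsubsection*{Step 1: Negligible terms}

Call a random sequence $(U_n)$ \emph{small} if $|U_n|\le C\ell_n+\Lambda$ for all $n$, where $\Lambda$ has an exponential moment. By a union bound, it suffices that $\Pp(|U_n|>Cx)\le Ce^{-x}$ for all $n$ and $x\ge\ell_n$. Write $u_t\simeq u_t'$ if the partial sums of $u_t-u_t'$ are small. We use two rules.

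\begin{enumerate}
\item[(R1)] The relation $\simeq$ is preserved under multiplication by deterministic matrices of bounded variation, by summation by parts. It is also unaffected by finitely many terms that have exponential moments.
\item[(R2)] Let $d_t$ be martingale differences with $|d_t|\lesssim\min\{\nu_t,a_t\nu_t^2\}$. Suppose $\E[e^{c\nu_t}\mid\text{past}]\le C$, the $a_t$ are predictable, and $\sum a_t^2$ has an exponential moment. Then $d_t\simeq0$.
\end{enumerate}
For (R2), note that the conditional mean of $e^{\langle\lambda,d_t\rangle}$ is at most $e^{C|\lambda|^2a_t^2}$ for small $|\lambda|$, and apply Ville's maximal inequality. We say that $d_t$ has \emph{size} $a_t$.

\begin{lemma}[Excursions]\label{lem:exc}
There is a constant $K_0$ such that, with $R_t=(K_0\eta_t\ell_t)^{1/2}$ and $\Xi_t=(|\Delta_t|^2\wedge|\Delta_t|)\one\{|\Delta_t|>R_t\}$, both $\sum_t\Xi_t$ and $\sup_t\Xi_t/\eta_t$ have exponential moments.
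\end{lemma}

The proof is in Appendix~\ref{app:exc}. Put $\varrho_t=|\Delta_t|\wedge1$. Since $1/2<\alpha<1$, both $\sum R_t^4$ and $\sum\kappa_t^2R_t^2$ are finite. The lemma therefore shows that $\varrho_{n+1}^2/\eta_n$ is small, and that
\begin{equation}\label{eq:exc}
 \sum_t\Big(\varrho_t^4+\kappa_t^2\varrho_t^2+\varrho_t^2\one\{|\Delta_t|>R_t\}+|\Delta_t|\one\{|\Delta_t|>1\}\Big)
\end{equation}
has an exponential moment. Each $\Delta_t$ and $\eps_t$ has an exponential moment, so in Steps 2 and 3 we may take $t$ beyond a large constant $t_0$.

\subsubsection*{Step 2: The nonlinear remainder}

Fix a smooth $\chi:\R^d\to[0,1]$ that equals one on $\{|x|\le1\}$ and zero on $\{|x|\ge2\}$. Put $\hat\Delta_t=\chi(\Delta_t)\Delta_t$. Let $\mathcal LQ=GQ+QG^\top$, and define a matrix $\mathcal J(x)$, linear in $x$, by $\mathcal J(x)v=\sH\mathcal L^{-1}(xv^\top+vx^\top)$. We claim that
\begin{equation}\label{eq:normal}
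 r_t\simeq\mathcal J(\hat\Delta_t)\eps_t+\sH(Q_t).
\end{equation}

If $f$ is smooth and supported in $\{|x|\le2\}$, then $|f(\Delta_{t+1})-f(\Delta_t)|\lesssim\eta_t(1+|\eps_t|)$. For $|\Delta_t|\le4$ this is the Lipschitz bound. For $|\Delta_t|>4$, use in addition that $f$ vanishes at both $\Delta_t$ and $\Delta_t-\eta_tg(\Delta_t)$. This bound justifies the next two expansions on $\{|\Delta_t|\ge1\}$, where $\varrho_t=1$. On $\{|\Delta_t|<1\}$ they follow from Taylor's formula and Assumption~\ref{a:global}(iii).

First take $f(x)=\chi(x)x$. Then $\hat\Delta_{t+1}-\hat\Delta_t$ equals $-\eta_tG\hat\Delta_t$, plus a martingale difference of size $\eta_t$, plus a term bounded by $C(\varrho_t^4+\eta_t^2)$. Hence $\eta_t\hat\Delta_t\simeq0$.

Next let $\mathcal P$ be the space of polynomials with terms of degrees two and three only. For $\varphi\in\mathcal P$, let $\mathcal A\varphi$ be the part of $\langle\nabla\varphi(x),Gx+\sH(xx^\top)\rangle$ of degree at most three. The map $\mathcal A$ is block triangular on $\mathcal P$. Its eigenvalues are sums of two or three eigenvalues of $G$, so it is invertible. For $f=\chi\varphi$,
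\[
 \frac{f(\Delta_{t+1})-f(\Delta_t)}{\eta_t}=-(\chi\mathcal A\varphi)(\Delta_t)+\hat\Delta_t^\top\nabla^2\varphi(0)\eps_t+\frac{\eta_t}2\tr\{\nabla^2\varphi(0)S\}+\eta_tl_\varphi(\hat\Delta_t)+d_t+d_t'.
\]
Here $l_\varphi$ is linear, $d_t$ is a martingale difference of size $\varrho_t^2+\eta_t$, and $|d_t'|\lesssim\varrho_t^4+\eta_t^2$. The left side is $\simeq-\kappa_tf(\Delta_t)$, by summation by parts, because $f(\Delta_{n+1})/\eta_n$ is small. Thus
\[
 \{\chi(\mathcal A-\kappa_t)\varphi\}(\Delta_t)\simeq\hat\Delta_t^\top\nabla^2\varphi(0)\eps_t+\frac{\eta_t}2\tr\{\nabla^2\varphi(0)S\}.
\]

The sequence $(\mathcal A-\kappa_t)^{-1}$ has bounded variation, since $\kappa_t$ decreases to zero. By (R1), applied to a basis of $\mathcal P$, we may take for $\varphi$ the coordinates of $(\mathcal A-\kappa_t)^{-1}\{\sH(xx^\top)+g_3(x)\}$. The quadratic part of this polynomial is $\sH(\mathcal L-\kappa_t)^{-1}(xx^\top)$. The left side is then $\simeq r_t$ by \eqref{eq:exc}, so
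\[
 r_t\simeq\sH(\mathcal L-\kappa_t)^{-1}\big(\hat\Delta_t\eps_t^\top+\eps_t\hat\Delta_t^\top+\eta_tS\big).
\]
Dropping $\kappa_t$ from the random part costs a martingale difference of size $\kappa_t\varrho_t$. Finally, $(Q_{t+1}-Q_t)/\eta_t=-\mathcal LQ_t+\eta_tS+\eta_tGQ_tG^\top$ and $\|Q_t\|\lesssim\eta_t$. The same summation by parts gives $(\mathcal L-\kappa_t)Q_t\simeq\eta_tS$. This proves \eqref{eq:normal}.

\subsubsection*{Step 3: A reserve of covariance}

Put $e_t=S^{-1/2}\{I-\mathcal J(\hat\Delta_t)\}\eps_t$, and let $V_t$ be its conditional covariance. There is a linear map $\mathcal K$ into the symmetric matrices such that $\|V_t-I-\mathcal K(G\Delta_t)\|\lesssim|\Delta_t|^2$ on $\{|\Delta_t|\le1\}$.

Let $c_t=(\ell_t/\eta_t)^{1/2}$, with $c_0=c_1$. We construct martingale differences $X_t\simeq e_t$ and adapted symmetric matrices $A_t$, in a filtration $\cG_t$, such that
\begin{equation}\label{eq:reserve}
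\begin{gathered}
 \E[X_tX_t^\top+A_t\mid\cG_{t-1}]=A_{t-1}+I,\qquad C^{-1}c_tI\preceq A_t\preceq Cc_tI,\\
 \E\big[\exp\{c|X_t|+c\|A_t-\E[A_t\mid\cG_{t-1}]\|\}\mid\cG_{t-1}\big]\le C .
\end{gathered}
\end{equation}
The reserve $A_t$ supplies or stores whatever covariance the noise lacks or has in excess.

Let $\psi_t(x)=x\chi(x/(2R_t))$. For $t\ge t_0$ and a large constant $K_1$, set
\[
 A_t=K_1c_tI+\eta_t^{-1}\mathcal K\big(\psi_{t+1}(\Delta_{t+1})\big).
\]
Since $|\psi_t|\le4R_t$, the two-sided bound on $A_t$ holds. The $\psi_t$ are uniformly Lipschitz, so $A_t$ is within $C(1+|\eps_t|)$ of its conditional mean. For $t>t_0$, let $\Sigma_t=I+A_{t-1}-\E[A_t\mid\cF_{t-1}]$. Using $\sup|\psi_{t+1}-\psi_t|\lesssim R_t/t$, we get
\[
 \|\Sigma_t-I+\mathcal K(\pi_t)\|\lesssim c_t/t,\qquad\pi_t=\eta_t^{-1}\E[\psi_t(\Delta_{t+1})-\psi_t(\Delta_t)\mid\cF_{t-1}].
\]
We bound $\pi_t$ in three cases.
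\begin{itemize}
\item If $|\Delta_t|\le R_t$, then $\psi_t(\Delta_{t+1})=\Delta_{t+1}$ unless $|\eps_t|\ge R_t/(2\eta_t)$. Hence $|\pi_t+G\Delta_t|\lesssim R_t^2$.
\item If $|\Delta_t|\le8R_t$, Taylor's formula gives $|\pi_t|\lesssim R_t+\eta_t/R_t\lesssim R_t$.
\item If $|\Delta_t|>8R_t$, both values of $\psi_t$ vanish unless $|\eps_t|\ge R_t/\eta_t$. Hence $|\pi_t|\lesssim\eta_t$.
\end{itemize}
Thus $\|\Sigma_t-I\|\lesssim R_t$ always, and $\|\Sigma_t-V_t\|\lesssim R_t^2+c_t/t$ on $\{|\Delta_t|\le R_t\}$.

Choose $\rho_1>0$ so that $V_t\succeq I/2$ on $\{|\Delta_t|\le\rho_1\}$. On this event set $X_t=\Sigma_t^{1/2}V_t^{-1/2}e_t$. Otherwise set $X_t=\Sigma_t^{1/2}Z_t'$, with independent standard Gaussian vectors $Z_t'$. For $t\le t_0$, take $X_t=Z_t'$ and $A_t=A_{t_0}$. Then \eqref{eq:reserve} holds with $\cG_t=\cF_{t\vee t_0}\vee\sigma(Z_1',\dots,Z_t')$. For $t>t_0$, the martingale difference $X_t-e_t$ has size $R_t^2+c_t/t+\varrho_t\one\{|\Delta_t|>R_t\}$. Since $\sum(c_t/t)^2<\infty$, we have $X_t\simeq e_t$.

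\subsubsection*{Step 4: Backward replacement}

Put $M_t=\sum_{j\le t}X_j$. We construct paths $(Y_t(r))_{r\ge t}$ with the following property. Given $\cG_t$, the process $Y_t(t+\cdot)-M_t$ is a Brownian motion started from a point $P_t\sim\mathcal N(0,A_t)$.

At a terminal time, create such a path from independent randomness. To pass from $t$ to $t-1$, apply Lemma~\ref{lem:one}, conditionally on $\cG_{t-1}$, to $U_t(s)=Y_t(t+s)-M_{t-1}$. Here $a=c_t/C$, and $\tau$ and $b$ are constants. Set
\[
 Y_{t-1}(t+s)=Y_t(t+s)+\delta_t(s),\qquad s\ge0.
\]
By \eqref{eq:reserve}, $Y_{t-1}(t)-M_{t-1}$ has conditional law $\mathcal N(0,A_{t-1}+I)$. Extend the path back to time $t-1$ according to the Gaussian conditional law. With $\Theta_t=A_{t-1}(A_{t-1}+I)^{-1}$ and a fresh standard Gaussian $\zeta_t$, this means
\begin{equation}\label{eq:P}
 P_{t-1}=\Theta_t\{P_t+X_t+\delta_t(0)\}+\Theta_t^{1/2}\zeta_t,
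\end{equation}
with an independent Brownian bridge on $[t-1,t]$. The joint law of the variables with indices at most $t$ does not depend on the terminal time. Kolmogorov's theorem therefore gives all the paths at once. The increments $Z_t=Y_0(t)-Y_0(t-1)$ are i.i.d.\ standard Gaussian. We claim that
\begin{equation}\label{eq:claim}
 Y_0(n)-M_n-P_n=\sum_{t\le n}\delta_t(n-t)\quad\text{is small.}
\end{equation}

Fix $n$ and $x\ge\ell_n$. With probability at least $1-e^{-x}$, for all $t\le j\le2n$ and $u\ge0$,
\begin{equation}\label{eq:good}
 |Y_t(t+u)-M_t|\lesssim\big[(u+c_t)\{x+\log(1+u)\}\big]^{1/2},\qquad|M_j-M_t|\lesssim\sqrt{(j-t)x}+x .
\end{equation}
Work on this event. Let $K$ be a large constant. If $t,s\le2n$ and $s+c_t\ge Kx$, the condition on $\omega_u$ in Lemma~\ref{lem:one} holds, and
\begin{equation}\label{eq:delta}
 |\delta_t(s)|\lesssim\int_s^\infty\Big\{\frac1{(u+c_t)^2}+\frac{|U_t(u)|^2}{(u+c_t)^3}\Big\}du\lesssim\frac x{s+c_t}.
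\end{equation}
Put $h=\lceil Kx+c_n\rceil$, and take another constant $K'$ much larger than $K$.

\emph{Terms with $t>n-h$.} Their sum is $Y_{(n-h)\vee0}(n)-M_n-P_n$. If $c_n\le K'x$, this is at most $C\sqrt{hx}\lesssim x$ by \eqref{eq:good}. If $c_n>K'x$, then $h\le3c_n\le n/2$ and $c_t\asymp c_n$. Each term is then at most $Cx/c_n$ by \eqref{eq:delta}, and the sum is again at most $Cx$.

\emph{Terms with $t\le n-h$.} Summing \eqref{eq:delta} would lose a logarithm, so we use it first to compare $U_t$ with $M$. For $h\le u\le n$ and $j=t+\lfloor u\rfloor$,
\[
 Y_t(t+u)=Y_{j-h}(t+u)+\sum_{i=t+1}^{j-h}\delta_i(t+u-i).
\]
By \eqref{eq:good} and \eqref{eq:delta}, this is within $C\sqrt{hx}\log(eu/h)$ of $M_j$. Let $M^*(u)=\max\{|M_i-M_n|:0\le i\le2n,\ |i-n|\le u\}$. For $n-t\le u\le n$ we obtain
\[
 |U_t(u)|\le2M^*(u+1)+C\sqrt{hx}\log(eu/h).
\]
Insert this in the first bound of \eqref{eq:delta}, and sum over $s=n-t$. The range $u>n$ contributes at most $Cx/n$ for each $s$. Therefore
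\[
 \sum_{t\le n-h}|\delta_t(n-t)|\lesssim x+\int_h^n\frac{M^*(u+1)^2+hx\log^2(eu/h)}{u^2}\,du\lesssim x+\sum_{i\ge0:\,2^ih\le4n}\frac{M^*(2^ih)^2}{2^ih}.
\]

Cut $[0,2n]$ at $n$ and at the points $n\pm2^ih$. Let $O_i^\pm$ be the oscillation of $M$ on the $i$th interval to the right or left of $n$, counting from zero. Then $M^*(2^ih)\le\sum_{j\le i}(O_j^++O_j^-)$. By the Cauchy--Schwarz inequality with weights $2^{(j-i)/2}$, the last sum is at most $C\sum_{i,\pm}(O_i^\pm)^2/(2^ih)$.

On \eqref{eq:good} we have $O_i^\pm\lesssim2^ih$, so each summand is at most $C\min\{(O_i^\pm)^2/(2^ih),O_i^\pm\}$. By Bernstein's maximal inequality, this minimum has a uniformly bounded exponential moment, conditionally on the past at the start of its interval. There are at most $C\ell_n$ disjoint intervals. Hence the sum of the minima is at most $Cx$ with probability at least $1-e^{-x}$. This proves \eqref{eq:claim}.

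\subsubsection*{Step 5: Smoothing removes the reserve}

The vector $P_n$ has size $c_n^{1/2}$ and is not small. However, it decorrelates over about $c_n$ steps, while the recursion averages over $1/\eta_n$ steps. We claim that
\begin{equation}\label{eq:avg}
 \sum_{k<n}\Omega_{n,k}S^{1/2}P_k\quad\text{is small.}
\end{equation}
Keep $n$, $x$, and the event \eqref{eq:good}. Let $k_0$ be the first $k$ with $c_k\ge Kx$. For $k<k_0\wedge n$ we have $|P_k|\lesssim x$, so these terms contribute at most $Cx$. If $k_0<n$, iterate \eqref{eq:P} up to time $n$. The remaining terms become
\[
 T_n\Theta_nP_n+\sum_{j=k_0+1}^nT_j\big\{\Theta_jX_j+\Theta_j^{1/2}\zeta_j+\Theta_j\delta_j(0)\big\},\qquad
 T_j=\sum_{k=k_0}^{j-1}\Omega_{n,k}S^{1/2}\Theta_{k+1}\cdots\Theta_{j-1}.
\]
Both $T_j$ and $\Theta_j$ are $\cG_{j-1}$-measurable. Since $\|\Theta_i\|\le e^{-c/c_j}$ for $i\le j$, \eqref{eq:w} gives $\|T_j\|\lesssim\eta_jc_jw_{j,n}$.

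The first term is at most $C\eta_nc_n^{3/2}x^{1/2}\lesssim x$. By \eqref{eq:delta}, the terms with $\delta_j(0)$ contribute at most $Cx\sum_j\eta_jw_{j,n}\lesssim x$. The rest is a martingale sum, because the $\zeta_j$ are i.i.d.\ and independent of $\cG_\infty$. Its coefficients are bounded, and $\sum_j\|T_j\|^2\lesssim\sum_j\eta_j\ell_jw_{j,n}\lesssim x$. By Bernstein's inequality it is at most $Cx$ with probability at least $1-e^{-x}$. This proves \eqref{eq:avg}.

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:fs}]
The difference $z_t=\Delta_t-y_t-b_t$ has input
\[
 u_t=\eps_t-r_t+\sH(Q_t)-S^{1/2}Z_t\simeq S^{1/2}(X_t-Z_t),
\]
by \eqref{eq:normal} and Step 3. By \eqref{eq:claim}, the partial sums of $u_t$ equal $-S^{1/2}P_n$ plus a small sequence. By \eqref{eq:filter} and \eqref{eq:avg}, the sequence $v_n$ is small. Hence $(G-\kappa_tI)z_t\simeq0$, and (R1) gives $z_t\simeq0$. This is the tail bound. Taking $x=\frac12\log T$ gives the Prokhorov bound.
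\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:md}]
Apply the first identity in \eqref{eq:filter} to $z_t=y_t+b_t$:
\[
 G\sum_{t\le n}z_t=S^{1/2}\sum_{t\le n}Z_t-\sum_{t\le n}\sH(Q_t)-\frac{z_{n+1}}{\eta_n}+\sum_{t\le n}\kappa_tz_t .
\]
The last three terms are $O_\Pp(T^{1-\alpha}+T^{\alpha/2}\ell_T)$ uniformly in $n\le T+1$. Thus $\Gamma_T\Rightarrow Z_\star$.

Let $q_T(z)$ be the standard normal quantile of $\Pp(F(\Gamma_T)\le z)$. Ehrhard's inequality for convex sets \cite{Ehr} shows that $q_T$ is concave. Choose $z_1<z_2<z_0$ with $\Pp(F(Z_\star)<z_1)>0$. By weak convergence, $-C\le q_T(z_1)\le q_T(z_0)\le C$ for large $T$. Hence $q_T$ is $C$-Lipschitz on $[z_2,\infty)$. On this half-line, the tail $\Psi(z)=\Pp(F(\Gamma_T)>z)$ therefore satisfies $\Psi(z)\ge e^{-C(1+z^2)}$ and, almost everywhere, $|(\log\Psi)'(z)|\lesssim1+|z|$.

Use Theorem~\ref{thm:fs} with $x=C(1+z^2)+\log T$. For some $\varepsilon\asymp(z^2+\log T)/\sqrt T$, it gives
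\[
 \Psi(z+\varepsilon)-\Psi(z)/T\le\Pp(F(\Phi_T)>z)\le\Psi(z-\varepsilon)+\Psi(z)/T .
\]
In the stated range, $\varepsilon\to0$ and $(1+|z|)\varepsilon\lesssim1$. The result follows.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection*{Trajectory approximations for SA}

The closest results are the Prokhorov bounds of \cite{LLZ}, the almost-sure approximation of \cite{XJLZ}, and the coupling of \cite{BKW}. The target \eqref{eq:y} is the one used in \cite{BKW}, which also treats decentralized algorithms. All three bound the nonlinear remainder in absolute value, which costs $n^{1-\alpha}$. We instead absorb it into the Gaussian noise. The almost-sure bound on $\Delta_t$ used for Theorem~\ref{thm:as} is a weak form of Pelletier's law of the iterated logarithm \cite{Pel}.

For constant step sizes, Li, Lou, Richter, and Wu \cite{LLRW} obtain the rate $o_\Pp(n^{1/p})$ for partial sums, and Keslin and Wu \cite{KW} couple the iterates with an Ornstein--Uhlenbeck process. Zhang and Xie \cite{ZX} give sharp Wasserstein rates for the terminal average against its limiting Gaussian law, with Markovian data.

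\subsection*{Coupling methods}

For independent summands, the optimal scalar couplings are due to \cite{KMT}; see \cite{Zai} for vectors. Our replacement scheme follows Lindeberg's method as applied to martingales in \cite{Bol}. Carrying out each replacement by a transport goes back at least to Zhai \cite{Zha}, for a single sum. Lemma~\ref{lem:one} uses the observation process of stochastic localization \cite{Eld}, which was applied to central limit theorems in \cite{EMZ}. Bounding a transport by an integrated difference of scores is the approach of \cite{Bon,FK}. The corrections in Steps 2 and 3 of the finite-sample proof are explicit versions of the Poisson-equation method \cite{BMP}.

Steering one solution toward another by a square-integrable shift of the noise is the device behind asymptotic coupling in ergodic theory \cite{HMS}. Here we use it to compare two different recursions. Combined with smoothing and Goldstein's theorem, it gives the vanishing error.

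\section{Conclusion}

For $p\ge4$ and $p>3/\alpha$, we have found the optimal almost-sure exponent for coupling the partial sums of SA with their Gaussian linearization. It is $\max\{1/2,3/p\}-\alpha$, which is negative. Under the stronger Assumption~\ref{a:global}, the optimal worst-case order of the uniform Prokhorov distance to a Gaussian law is $T^{-1/2}\log T$.

Both results assume a fixed dimension, martingale-difference noise, and a nonsingular $S$. We have not treated $p<4$ or the boundary case $p=3/\alpha$. The almost-sure lower bounds concern the target \eqref{eq:y}, whereas the finite-horizon lower bound covers all Gaussian targets. Finally, using $\Gamma_T$ for inference requires estimates of $G$, $S$, and $\sH$, and we have not analyzed the error that this adds.

\begin{thebibliography}{99}\small
\bibitem{Bar} P. B\'artfai. Die Bestimmung der zu einem wiederkehrenden Prozess geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. \emph{Studia Sci. Math. Hungar.} 1, 1966.
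\bibitem{BMP} A. Benveniste, M. M\'etivier, and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{Bol} E. Bolthausen. Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10, 1982.
\bibitem{Bon} T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178, 2020.
\bibitem{BKW} S. Bonnerjee, S. Karmakar, and W. B. Wu. Sharp Gaussian approximations for decentralized federated learning. arXiv:2505.08125, 2025.
\bibitem{Bre} L. Breiman. On the tail behavior of sums of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 1967.
\bibitem{CLTZ} X. Chen, J. D. Lee, X. T. Tong, and Y. Zhang. Statistical inference for model parameters in stochastic gradient descent. \emph{Ann. Statist.} 48, 2020.
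\bibitem{Ehr} A. Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 1983.
\bibitem{Eld} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{EMZ} R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48, 2020.
\bibitem{FK} X. Fang and Y. Koike. From $p$-Wasserstein bounds to moderate deviations. \emph{Electron. J. Probab.} 28, 2023.
\bibitem{Fre} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.
\bibitem{Gol} S. Goldstein. Maximal coupling. \emph{Z. Wahrsch. Verw. Gebiete} 46, 1979.
\bibitem{HMS} M. Hairer, J. C. Mattingly, and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} 149, 2011.
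\bibitem{KW} J. Keslin and W. B. Wu. Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference. arXiv:2610.14567, 2026.
\bibitem{KMT} J. Koml\'os, P. Major, and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I, II. \emph{Z. Wahrsch. Verw. Gebiete} 32, 1975, and 34, 1976.
\bibitem{LLSS} S. Lee, Y. Liao, M. H. Seo, and Y. Shin. Fast and robust online inference with stochastic gradient descent via random scaling. \emph{Proc. AAAI} 36, 2022.
\bibitem{LLRW} J. Li, Z. Lou, S. Richter, and W. B. Wu. Stochastic gradient descent: a nonlinear time series perspective. arXiv:2610.20894, 2026.
\bibitem{LLZ} X. Li, J. Liang, and Z. Zhang. Weak convergence rates for partial-sum processes of nonlinear stochastic approximation. arXiv:2609.40338, 2026.
\bibitem{LS} R. S. Liptser and A. N. Shiryaev. \emph{Statistics of Random Processes I}. Second edition, Springer, 2001.
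\bibitem{Pel} M. Pelletier. On the almost sure asymptotic behaviour of stochastic algorithms. \emph{Stochastic Process. Appl.} 78, 1998.
\bibitem{PJ} B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 1992.
\bibitem{RM} H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.} 22, 1951.
\bibitem{Rup} D. Ruppert. Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University, 1988.
\bibitem{Tho} H. Thorisson. \emph{Coupling, Stationarity, and Regeneration}. Springer, 2000.
\bibitem{XJLZ} C. Xie, K. Jin, J. Liang, and Z. Zhang. Asymptotic time-uniform inference for parameters in averaged stochastic approximation. arXiv:2410.15057, 2024.
\bibitem{Zai} A. Yu. Zaitsev. Multidimensional version of the results of Koml\'os, Major and Tusn\'ady for vectors with finite exponential moments. \emph{ESAIM Probab. Statist.} 2, 1998.
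\bibitem{Zha} A. Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 2018.
\bibitem{ZX} Y. Zhang and Q. Xie. Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480, 2026.
\end{thebibliography}

\appendix

\section{Proofs of Auxiliary Lemmas}

\subsection{Replacement of one increment}\label{app:one}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
\emph{Construction.} Let $Y=X+A^{1/2}\zeta$ and $\Sigma=\operatorname{Cov}(Y)$. By time inversion, $\Upsilon(t)=tU(1/t)$ equals $tY$ plus an independent Brownian motion, and $\Upsilon(t)$ is sufficient for $Y$ given the path up to time $t$. The innovation theorem \cite[Theorem 7.12]{LS} states that
\[
 \bar W(t)=\Upsilon(t)-\int_0^t\E[Y\mid\Upsilon(r)]\,dr
\]
is a standard Brownian motion in the filtration of $\Upsilon$. Let $\Upsilon'$ solve
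\[
 d\Upsilon'=\Sigma(I+t\Sigma)^{-1}\Upsilon'\,dt+d\bar W,\qquad\Upsilon'(0)=0.
\]
This linear equation is the innovation equation for a signal with law $\mathcal N(0,\Sigma)$. Hence $s\Upsilon'(1/s)$ is a Brownian motion started from $\mathcal N(0,\Sigma)$. Define $\delta(s)=s(\Upsilon'-\Upsilon)(1/s)$, extended to $s=0$ by continuity.

Let $p_u$ be the density of $U(u)$, and let $q_u$ be that of $\mathcal N(0,\Sigma+uI)$. Differentiating the convolution gives $\E[Y\mid U(u)]=U(u)+u\nabla\log p_u(U(u))$, and likewise for the Gaussian signal. Variation of constants, followed by the substitution $r=1/u$, yields
\[
 \delta(s)=-\int_s^\infty(\Sigma+sI)(\Sigma+uI)^{-1}\,\nabla\log\frac{p_u}{q_u}\big(U(u)\big)\,du .
\]
The matrix factor has norm at most one. Fix $u>0$ and $y\in\R^d$, and write $\bar u=u+a$ and $\omega=\bar u^{-1/2}+|y|/\bar u$. It remains to prove that
\begin{equation}\label{eq:score}
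 |\nabla\log(p_u/q_u)(y)|\lesssim\omega^2/\bar u\qquad\text{if }\omega\le c/\tau .
\end{equation}

\emph{The score bound.} Let $\phi_\Gamma$ denote the centered Gaussian density with covariance $\Gamma$, and take $\Gamma=\E A+uI\succeq\bar uI$. Let $v\in\mathbb C^d$ satisfy $|v-y|\le\bar u\omega$, so that $|v|\le2\bar u\omega$. For a vector $x$ and a symmetric matrix $n$, put $f_{x,n}=\phi_{\Gamma+n}(v-x)/\phi_\Gamma(v)$. With $R=(\Gamma+n)^{-1}$,
\[
 \log f_{x,n}=\tfrac12v^\top\Gamma^{-1}nRv+x^\top Rv-\tfrac12x^\top Rx+\tfrac12\log\det(I-Rn).
\]
Set $z=(|x|+\|n\|^{1/2})\omega$. This formula shows that $\lambda\mapsto f_{\lambda x,\lambda^2n}$ is analytic on $\{|\lambda|z\le1/2\}$, and that its logarithm is bounded there by a constant. Its $k$th Taylor coefficient is therefore at most $C(2z)^k$. By the heat equation, its second-order Taylor polynomial, evaluated at $\lambda=1$, is
\[
 \Pi_{x,n}=1+\frac{-x^\top\nabla\phi_\Gamma(v)+\frac12\tr\{(xx^\top+n)\nabla^2\phi_\Gamma(v)\}}{\phi_\Gamma(v)} .
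\]
If $z\le1/4$, it follows that $|f_{x,n}-\Pi_{x,n}|\lesssim z^3$. If $z>1/4$ and $\Gamma+n\succeq\bar uI$, then $|\Pi_{x,n}|\lesssim z^3$ and $|f_{x,n}|\le\exp\{C(|x|\omega+\|n\|\omega^2)\}$. In both cases, for $c$ small,
\[
 |f_{x,n}-\Pi_{x,n}|\lesssim z^3e^{(|x|+\|n\|)/\tau}.
\]

Apply this to $(X,N)$ and to $(0,V)$, where $V=\E XX^\top$. We have $\E\Pi_{X,N}=\Pi_{0,V}$, and $|f_{0,V}|$ is bounded below because $z\le1/4$ for $(0,V)$. Hence
\[
 \Big|\frac{p_u(v)}{q_u(v)}-1\Big|=\Big|\frac{\E f_{X,N}}{f_{0,V}}-1\Big|\lesssim\omega^3
\]
on the complex ball of radius $\bar u\omega$ around $y$. The ratio is analytic there, and it is bounded away from zero when $c$ is small. Cauchy's estimate for its gradient gives \eqref{eq:score}.
\end{proof}

\subsection{Excursions}\label{app:exc}

\begin{proof}[Proof of Lemma~\ref{lem:exc}]
Let $V(x)=(1+x^\top Px)^{1/2}-1\asymp|x|^2\wedge|x|$. Its first two derivatives are bounded, and $|\nabla V|^2\lesssim V$. Put $x'=\Delta_t-\eta_tg(\Delta_t)$. Assumption~\ref{a:global}(i) gives $V(x')\le(1-c\eta_t)V(\Delta_t)$ for large $t$.

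The variable $Y=\{V(x'+\eta_t\eps_t)-V(x')\}/\eta_t$ satisfies $|Y|\lesssim|\eps_t|$ and $|Y-\langle\nabla V(x'),\eps_t\rangle|\lesssim\eta_t|\eps_t|^2$. So for small $\lambda>0$,
\[
 \E[e^{\lambda Y}\mid\cF_{t-1}]\le\exp\{C\eta_t+C\lambda^2V(\Delta_t)\}.
\]
Put $F_t=\lambda V(\Delta_t)/\eta_{t-1}$. Since $\eta_{t-1}/\eta_t=1+o(\eta_t)$, there are $a>0$ and $t_1$ such that, for all small $\lambda$ and all $t\ge t_1$,
\[
 \E[e^{F_{t+1}}\mid\cF_{t-1}]\le\exp\{(1-4a\eta_t)F_t+C\eta_t\},\qquad a\eta_t\le\tfrac12 .
\]
Fix $\lambda$ so small that $\E e^{F_{t_1}}<\infty$.

For a large $K\ge2$, let $H_t=1+e^{F_t}/t$ and $\vartheta_t=a\eta_tF_t\one\{F_t>K\ell_t\}$. If $F_t>K\ell_t$, then $e^{F_t}/t\ge e^{F_t/2}\ge e^{\vartheta_t}$, and hence
\[
 \E[H_{t+1}\mid\cF_{t-1}]\le1+e^{-2\vartheta_t}e^{F_t}/t\le e^{-\vartheta_t}H_t .
\]
Otherwise, $\E[H_{t+1}\mid\cF_{t-1}]\le H_t+C\eta_t/t$, because the exponent can increase only when $F_t$ is below a constant. Thus $H_t\exp\sum_{t_1\le i<t}(\vartheta_i-C\eta_i/i)$ is a supermartingale.

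Since $\sum\eta_i/i<\infty$, Ville's inequality shows that $\sum_t\vartheta_t$ and $\sup_tF_t\one\{F_t>K\ell_t\}$ have exponential moments. For $K_0$ large and all large $t$, the event $|\Delta_t|>R_t$ implies $F_t>K\ell_t$. Each of the finitely many earlier terms has an exponential moment.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

Fix a smooth $\varphi:\R\to[0,1]$ supported in $(0,1)$ and equal to one on $[1/3,2/3]$. Given $n$ and a large integer $h\le1/\eta_n$, divide $(n,2n]$ into $\lfloor n/h\rfloor$ consecutive windows $(k,k+h]$, discarding the remainder. Put
\[
 U_k=\sum_t\varphi\Big(\frac{t-k}h\Big)\eps_t,\qquad V_k=\sum_t\varphi\Big(\frac{t-k}h\Big)Z_t .
\]
In the scalar linear model, \eqref{eq:invert} holds with $u_t=\eps_t-Z_t$ and $\sigma_t=D_t$. The second differences of $\varphi((t-k)/h)/\eta_t$ are at most $C/(\eta_nh^2)$. Summing by parts gives, in every coupling,
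\begin{equation}\label{eq:recover}
 D_n^*\coloneqq\max_{n-1\le t\le2n}|D_t|\ge c\,\eta_nh\max_k|U_k-V_k| .
\end{equation}

\subsection{Skewness}

\begin{proof}[Proof of Theorem~\ref{thm:skew}]
Take $h=\lfloor a\sqrt n\rfloor$ for a fixed $a>0$, and let $s^2=\operatorname{Var}U_k\asymp h$. Expanding the characteristic function gives
\[
 \E\sin(U_k/s)=-\frac{e^{-1/2}\,\E\eps_1^3}{6s^3}\sum_j\varphi(j/h)^3+O(1/h).
\]
Its absolute value is at least $3ch^{-1/2}$ for large $n$, while $\E\sin(V_k/s)=0$.

The $U_k$ are i.i.d., and so are the $V_k$. By Chebyshev's inequality, both empirical averages of the sines lie within $ch^{-1/2}$ of their means with probability at least $1-Ch^2/n\ge1-Ca^2$. On this event some window has $|U_k-V_k|\ge csh^{-1/2}$. By \eqref{eq:recover}, $D_n^*\ge c'a\,n^{1/2-\alpha}$.

By Fatou's lemma, the event $\{D_n=o(n^{1/2-\alpha})\}$ has probability at most $Ca^2$. The constant does not depend on $a$, so this probability is zero.
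\end{proof}

\subsection{Large inputs}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Take symmetric noise of variance one with $\Pp(|\eps_1|>u)\asymp u^{-p}(\log u)^{-2}$ as $u\to\infty$. Its $p$th moment is finite. Fix a small $\theta>0$. For $n$ a power of two, put $u=n^{1/p-\theta}$ and $h=\lfloor u^2n^{-\theta}\rfloor$. Then $h\le1/\eta_n$ for large $n$, because $2/p<\alpha$.

By L\'evy's inequality for symmetric summands, $\Pp(|U_k|>u)$ is at least half the probability that some summand exceeds $u$ in absolute value. Thus $\Pp(|U_k|>u)\ge chu^{-p}/\log^2n$. The windows are independent, so
\[
 \Pp\big(\max_k|U_k|\le u\big)\le\exp(-cn^{p\theta}/\log^2n).
\]
Almost surely, for all large dyadic $n$, we therefore have $\max_k|U_k|>u$. Gaussian tails give $\max_k|V_k|\le\sqrt h\log n=o(u)$ for all large dyadic $n$. By \eqref{eq:recover}, $D_n^*\ge cn^{3/p-\alpha-4\theta}$. Since $\theta$ is arbitrary, the claim follows.
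\end{proof}

\subsection{Arbitrary Gaussian targets}

\begin{proof}[Proof of Theorem~\ref{thm:lowfs}]
Let $n=\lfloor\sqrt T\rfloor$, and write $U=\sum_{t\le n}\Delta_{t+1}=\sum_{j\le n}a_j\eps_j$. The deterministic weights satisfy $|a_j|\le C$ and $\sum_j(a_j-1)^2\lesssim n^\alpha$ \cite[Lemmas 4.8 and 4.9]{LLZ}. For small $|t|$, the cumulant generating function of $U$ is therefore
\[
 K_U(t)=\tfrac12\sigma_n^2t^2+\tfrac16\varkappa_nt^3+O(nt^4),\qquad\sigma_n^2\sim n,\quad\varkappa_n\sim n\,\E\eps_1^3 .
\]

Suppose $d_{\mathrm P}(\Phi_T,\Gamma)<\lambda/\sqrt T$ with $\lambda\le\log T$. Then the Gaussian variable $V=\sqrt T\,\Gamma(n/T)$ can be coupled with $U$ so that $\Pp(|U-V|>\lambda)\lesssim(\log n)/n$. In particular $\Pp(|V|\le C\sqrt n)\ge3/4$, so the mean and standard deviation of $V$ are $O(\sqrt n)$.

Put $\theta=b\sqrt{(\log n)/n}$ for a small constant $b>0$. For $|t|\le2\theta$ and large $n$, the $L^4$ norms of $e^{tU}$ and $e^{tV}$ are at most $n^{1/16}$. By H\"older's inequality, the event $\{|U-V|>\lambda\}$ contributes $o(\theta)$ to their means. Since $\E e^{tU}\ge1$,
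\[
 |K_U(t)-K_V(t)|\le|t|\lambda+o(\theta),\qquad|t|\le2\theta,
\]
uniformly in $\Gamma$.

The combination $K(2\theta)-2K(\theta)+2K(-\theta)-K(-2\theta)$ vanishes for the quadratic function $K_V$. For $K_U$ it equals $2\varkappa_n\theta^3+O(n\theta^4)$. Hence $2|\varkappa_n|\theta^3\le8\theta\lambda+o(\theta)$, which gives $\lambda\ge c\log T$.
\end{proof}

\end{document}
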